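\documentclass[10pt,letterpaper,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ser}[1]{\re\langle\langle #1\rangle\rangle}
\newcommand{\serLC}[1]{\re_{LC}\langle\langle #1\rangle\rangle}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\mcomp}{\mathbin{\tilde{\circ}}}
\newcommand{\Minf}{M_{\mathrm{inf}}}
\newenvironment{pf}{\par\smallskip\noindent\emph{Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\title{Additive Networks of Chen-Fliess Series: \\ An Elementary Proof of Local Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
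Gray, Duffaut Espinosa and Ebrahimi-Fard showed that if the nodes of a finite additive network are locally convergent single-input, single-output Chen-Fliess series, then every input-output map of the network is locally convergent, and they gave an explicit threshold for the geometric growth constant. A short proof of this theorem is presented. It uses an induction on word length, one elementary integral and a convolution recurrence. No state space realization, special function or complex analysis is needed. The same argument allows arbitrary real weights and shows that the threshold is itself a valid growth constant.
\end{abstract}

\section{Introduction}

A network of nonlinear systems can be modeled without state coordinates by assigning a Chen-Fliess series \cite{Fliess_81} to each node. The network is called {\em additive} when each node is driven by an external input plus a weighted sum of node outputs. In \cite{Gray-Ebrahimi-Fard_21}, Gray and Ebrahimi-Fard showed that such a network has a formal generating series and left its convergence open. The question was settled by Gray, Duffaut Espinosa and Ebrahimi-Fard in \cite[Theorem~4]{Gray-etal_21}. For $m$ locally convergent nodes with growth constants at most $\bar{K},\bar{M}$ and weights in $[0,1]$, they proved that every number greater than
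\begin{equation} \label{eq:M-inf}
\Minf=\frac{\bar{M}}{1-m\bar{K}\ln\left(1+\frac{1}{m\bar{K}}\right)}
\end{equation}
is a geometric growth constant for all the maps between nodes.

Their proof has several stages. Lie derivatives on a formal Lie group are used to compare the network with one built from maximal series. The latter has a polynomial state space realization \cite[Lemma~3]{Thitsa-Gray_12}, so it is locally convergent by an estimate of Sussmann \cite[Lemma~4.2]{Sussmann_83}. The growth of general coefficients is then reduced to that of the natural response, which satisfies an Abel differential equation. Finally, this equation is solved with the Lambert $W$-function, and \eqref{eq:M-inf} is read off from the complex singularity closest to the origin. One could instead regard the network as a multivariable feedback loop and appeal to the work of Thitsa and Gray on unity feedback \cite[Corollary~2]{Thitsa-Gray_12}, where \eqref{eq:M-inf} appeared earlier, or to its sequel \cite{Gray-etal_14}. This only relocates the difficulty, as that analysis also passes through maximal series and the same Abel equation.

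The goal of this paper is to prove the theorem directly. The idea is to collect the largest feedback coefficient of each word length, in the given network, into a power series in one variable. The network equations yield a differential inequality for the integral of this series. The inequality survives truncation, so the analytic part of the proof concerns only a polynomial on a real interval. There is no comparison network, and convergence and the growth constant are obtained together. The conclusion is also somewhat stronger than that in \cite{Gray-etal_21}: the bound holds at $\Minf$ itself with prefactor $\bar{K}$, and any real weights are allowed once $m\bar{K}$ is replaced by a bound on the weighted absolute row sums. The results on relative degree in \cite{Gray-etal_21} are a separate matter and are not revisited here.

The individual tools are classical. The framework is Cauchy's method of majorants, and the network equations are written using the modified composition product of Gray and Li \cite{Gray-Li_05}. The binomial estimate for shuffle products is standard, as is the grouping of a composition by word length to produce a geometric series; see, for example, \cite{Gray-etal_23,Thitsa-Gray_12}. The last step is the familiar fact that a renewal sequence is bounded by one \cite[Chapter~XIII]{Feller_68}. Every estimate used is proved below.

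Section~\ref{sec:preliminaries} fixes the notation and gives the rules for majorants. The convergence theorem is proved in Section~\ref{sec:convergence}, where the sharpness of \eqref{eq:M-inf} is also verified. Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{Preliminaries}
\label{sec:preliminaries}

Let $X=\{x_0,x_1,\ldots,x_m\}$ be an alphabet of noncommuting letters. Write $X^\ast$ for the set of all words, including the empty word $\emptyset$, and $X^k$ for the set of words $\eta$ of length $\abs{\eta}=k$. The formal power series $c=\sum_{\eta\in X^\ast}\langle c,\eta\rangle\eta$ with real coefficients form the space $\ser{X}$, and $\one$ stands for $1\emptyset$. The {\em shuffle product} is given by
\begin{equation} \label{eq:shuffle}
\langle c\shuffle d,\eta\rangle=\sum_{S\subseteq\{1,\ldots,\abs{\eta}\}}\langle c,\eta_S\rangle\langle d,\eta_{S^c}\rangle,
\end{equation}
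where $\eta_S$ is the subword of $\eta$ occupying the positions in $S$, and $S^c$ is the complementary set of positions.

\subsection{Chen-Fliess series}

For integrable inputs $u_1,\ldots,u_m$, put $u_0=1$, $E_\emptyset[u]=1$ and
\[
E_{x_j\eta}[u](t)=\int_0^t u_j(\theta)E_\eta[u](\theta)\,d\theta.
\]
The {\em Chen-Fliess series} with generating series $c$ is the formal sum $F_c[u]=\sum_{\eta}\langle c,\eta\rangle E_\eta[u]$. One calls $c$ {\em locally convergent}, with {\em growth constants} $K,M>0$, when
\[
\abs{\langle c,\eta\rangle}\leq KM^{\abs{\eta}}\abs{\eta}!,\quad\forall\eta\in X^\ast.
\]
Such series make up the set $\serLC{X}$.

\subsection{System interconnections}

Products of outputs obey $F_cF_d=F_{c\shuffle d}$ \cite{Fliess_81}. Let $w=(w_1,\ldots,w_m)$ with $w_j\in\ser{X}$. Substituting $u_j=v_j+F_{w_j}[v]$ into the iterated integrals turns $F_c[u]$ into $F_{c\mcomp w}[v]$, where $c\mcomp w$ is the {\em modified composition product} \cite{Gray-Li_05,Gray-etal_14}. This product is linear in $c$ and is defined by $\one\mcomp w=\one$ and
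\begin{equation} \label{eq:mcomp}
\begin{aligned}
(x_0c)\mcomp w&=x_0(c\mcomp w),\\
(x_jc)\mcomp w&=x_j(c\mcomp w)+x_0\big(w_j\shuffle(c\mcomp w)\big),
\end{aligned}
\end{equation}
$j=1,\ldots,m$. Two properties follow from \eqref{eq:mcomp} by induction on the length of a word $\xi$. First, $\xi\mcomp w$ contains no word shorter than $\xi$, so each coefficient of $c\mcomp w=\sum_\xi\langle c,\xi\rangle\,\xi\mcomp w$ is a finite sum. Second, the coefficients of $\xi\mcomp w$ on words of length $n$ depend only on the coefficients of $w$ on words of length less than $n$.

\subsection{Majorants}

Let $f=\sum_{n\geq0}f_nt^n$ and $g=\sum_{n\geq0}g_nt^n$ be formal series with nonnegative coefficients. They are not assumed to converge. Write $f\preceq g$ if $f_n\leq g_n$ for all $n$, and let $\int f$ be the formal antiderivative with zero constant term. A series $c\in\ser{X}$ has {\em majorant} $f$, also written $c\preceq f$, if
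\[
\abs{\langle c,\eta\rangle}\leq f_n\,n!,\quad\forall\eta\in X^n,\;n\geq0.
\]
By the triangle inequality, majorants can be added and scaled. Two further rules are needed.

\begin{lemma} \label{le:majorants}
(a) If $c\preceq f$ and $d\preceq g$, then $c\shuffle d\preceq fg$.
(b) If $c\preceq f$, $d\preceq f$ and $j\neq0$, then $x_0c+x_jd\preceq\int f$.
\end{lemma}

\begin{pf}
For $\abs{\eta}=n$, the magnitude of \eqref{eq:shuffle} is at most
\[
\sum_{k=0}^n\binom{n}{k}f_k\,k!\,g_{n-k}\,(n-k)!=n!\sum_{k=0}^nf_kg_{n-k},
\]
which is (a). A word of length $n+1$ has only one first letter, so its coefficient in $x_0c+x_jd$ has magnitude at most $f_n\,n!=\frac{f_n}{n+1}(n+1)!$, which is (b).
\end{pf}

\section{Local Convergence of Additive Networks}
\label{sec:convergence}

The class of networks is the one studied in \cite{Gray-Ebrahimi-Fard_21,Gray-etal_21}.

\begin{definition}
Let $X_j=\{x_0,x_j\}$. An {\em additive network} $\mathcal{N}_m$ consists of a matrix $W\in\re^{m\times m}$ and nodes $y_j=F_{c_j}[u_j]$ with $c_j\in\serLC{X_j}$, coupled by $u_j=v_j+\sum_{l=1}^mW_{jl}y_l$, $j=1,\ldots,m$.
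\end{definition}

In terms of the generating series $d_j\in\ser{X}$ of the maps $v\mapsto y_j$, the network equations read
\begin{equation} \label{eq:network}
d_j=c_j\mcomp w,\qquad w_j=\sum_{l=1}^mW_{jl}d_l.
\end{equation}
They express the coefficients of $d_1,\ldots,d_m$ on words of length $n$ in terms of those on shorter words, and so they have exactly one solution. (Remark~\ref{re:Lie} checks that the Lie derivative formula in \cite{Gray-Ebrahimi-Fard_21,Gray-etal_21} produces this same series.) The generating series $d_{ji}$ of $v_i\mapsto y_j$, with the other external inputs set to zero, is the restriction of $d_j$ to $X_i^\ast$.

The main result is stated next. Its last assertion contains \cite[Theorem~4]{Gray-etal_21}.

\begin{theorem} \label{th:main}
Let $\mathcal{N}_m$ be an additive network in which $c_j$ has growth constants $K_j,M_j$. Put $\bar{K}=\max_jK_j$ and $\bar{M}=\max_jM_j$. Choose $\kappa>0$ such that $\sum_l\abs{W_{jl}}K_l\leq\kappa$ for all $j$, and set
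\[
\lambda=\int_0^1\frac{dr}{1+\frac{\kappa}{1-r}}=1-\kappa\ln\left(1+\frac{1}{\kappa}\right)>0.
\]
Then for $j=1,\ldots,m$,
\begin{equation} \label{eq:main}
\abs{\langle d_j,\eta\rangle}\leq K_j\left(\bar{M}/\lambda\right)^{\abs{\eta}}\abs{\eta}!,\quad\forall\eta\in X^\ast.
\end{equation}
In particular, every $d_{ji}$ is locally convergent. If all $W_{jl}\in[0,1]$, then one can take $\kappa=m\bar{K}$, and hence
$\abs{\langle d_{ji},\eta\rangle}<KM^{\abs{\eta}}\abs{\eta}!$ for all $i,j,\eta$ whenever $K>\bar{K}$ and $M\geq\Minf$.
\end{theorem}

\begin{pf}
Let $g$ be the least common majorant of $w_1,\ldots,w_m$, that is,
\[
g_n=\frac{1}{n!}\,\max_{j}\,\max_{\eta\in X^n}\abs{\langle w_j,\eta\rangle},
\]
and define $s=\bar{M}\int(1+g)$.

\smallskip
{\em Step 1: A differential inequality.}
The claim is that $q\mcomp w\preceq s^k$ whenever $q$ is a linear combination of words in $X_j^k$ with coefficients of magnitude at most $\bar{M}^kk!$. This is clear for $k=0$. For $k\geq1$, write $q=k\bar{M}(x_0q_0+x_jq_1)$, so that $q_0$ and $q_1$ satisfy the hypothesis for $k-1$. By induction, $e_0=q_0\mcomp w$ and $e_1=q_1\mcomp w$ have majorant $s^{k-1}$. By Lemma~\ref{le:majorants}(a), both $e_0+w_j\shuffle e_1$ and $e_1$ have majorant $(1+g)s^{k-1}$. Now \eqref{eq:mcomp} and Lemma~\ref{le:majorants}(b) give
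\begin{equation} \label{eq:induction}
\begin{aligned}
q\mcomp w&=k\bar{M}\big(x_0(e_0+w_j\shuffle e_1)+x_je_1\big)\\
&\preceq\int k\bar{M}(1+g)s^{k-1}=\int ks^{k-1}s'=s^k,
\end{aligned}
\end{equation}
as claimed. Summing over the homogeneous parts of $c_j/K_j$ yields
\begin{equation} \label{eq:d-majorant}
d_j\preceq K_j\sum_{k\geq0}s^k=\frac{K_j}{1-s}.
\end{equation}
Thus, by \eqref{eq:network}, every $w_j$ has majorant $\kappa/(1-s)$. Since $g$ is the least common majorant, $g\preceq\kappa/(1-s)$, that is,
\begin{equation} \label{eq:inequality}
s'\preceq\bar{M}\left(1+\frac{\kappa}{1-s}\right).
\end{equation}

\smallskip
{\em Step 2: Truncation and integration.}
Fix $n\geq1$ and let $p=s_1t+\cdots+s_nt^n$. The series $1/(1-p)$ and $1/(1-s)$ agree through degree $n$, while $p'$ agrees with $s'$ below degree $n$ and has no other terms. Hence, \eqref{eq:inequality} also holds with $p$ in place of $s$. As $p$ has nonnegative coefficients and $s_1\geq\bar{M}>0$, there is a unique $\tau>0$ with $p(\tau)=1$. For $0\leq t<\tau$, the series $\sum_kp(t)^k$ converges. All terms being nonnegative, the inequality for $p$ can be evaluated at such $t$. The substitution $r=p(t)$ then gives
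\begin{equation} \label{eq:tau}
\lambda=\int_0^\tau\frac{p'(t)}{1+\frac{\kappa}{1-p(t)}}\,dt\leq\bar{M}\tau.
\end{equation}

\smallskip
{\em Step 3: The coefficients.}
Write $b=1/(1-s)=\sum_kb_kt^k$. The identity $b=1+sb$ gives $b_0=1$ and
\[
b_k\tau^k=\sum_{l=1}^k(s_l\tau^l)(b_{k-l}\tau^{k-l}),\quad1\leq k\leq n.
\]
The weights $s_l\tau^l$ are nonnegative and sum to at most $p(\tau)=1$, so $b_k\tau^k\leq1$ for $k\leq n$ by induction. In view of \eqref{eq:tau}, $b_n\leq\tau^{-n}\leq(\bar{M}/\lambda)^n$. Since $n$ was arbitrary, \eqref{eq:main} follows from \eqref{eq:d-majorant}.

Finally, if all $W_{jl}\in[0,1]$, then $\sum_l\abs{W_{jl}}K_l\leq m\bar{K}$, and $\bar{M}/\lambda=\Minf$ for $\kappa=m\bar{K}$.
\end{pf}

The link with the earlier proofs is visible in \eqref{eq:inequality}. With equality and $\kappa=m\bar{K}$, the substitution $z=\bar{K}/(1-s)$ turns it into the Abel equation $\dot{z}=(\bar{M}/\bar{K})(z^2+mz^3)$ of \cite{Gray-etal_21,Thitsa-Gray_12}. Step~2 makes it unnecessary to solve this equation or to locate the singularities of its solution. Likewise, no separate reduction to the natural response is needed, because Lemma~\ref{le:majorants}(b) treats all words of a given length at once.

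The case of equality also recovers the observation in \cite{Gray-etal_21} that \eqref{eq:M-inf} cannot be lowered.

\begin{theorem} \label{th:sharp}
Suppose $c_j=\sum_{\eta\in X_j^\ast}\bar{K}\bar{M}^{\abs{\eta}}\abs{\eta}!\,\eta$ and $W_{jl}=1$ for all $j,l$. If $K,M$ are growth constants for some $d_{ji}$, then $K\geq\bar{K}$ and $M\geq\Minf$.
\end{theorem}

\begin{pf}
The first inequality holds because $\langle d_{ji},\emptyset\rangle=\bar{K}$. For the second, let $N(e)=\sum_n\langle e,x_0^n\rangle t^n/n!$. This linear map sends shuffle products to products, $x_0e$ to $\int N(e)$, and $x_je$ to zero for $j\neq0$. All the $w_j$ coincide here. Put $g=N(w_j)$, $s=\bar{M}\int(1+g)$ and $\kappa=m\bar{K}$. Applying $N$ to the first line of \eqref{eq:induction} shows inductively that $N(q\mcomp w)=s^k$ for $q=\bar{M}^kk!\,(x_0+x_j)^k$. Therefore, $N(d_{ji})=N(d_j)=\bar{K}/(1-s)$ for all $i,j$, and $g=mN(d_{ji})=\kappa/(1-s)$.

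If $M<\Minf$, then $g$ and $s$ have radius of convergence greater than $t^\ast=1/\Minf=\lambda/\bar{M}$. On $[0,t^\ast]$, the relations $g\geq0$ and $g(1-s)=\kappa$ force $s<1$. Integrating $s'=\bar{M}(1+\kappa/(1-s))$ now gives
\[
\lambda=\bar{M}t^\ast=\int_0^{s(t^\ast)}\frac{dr}{1+\frac{\kappa}{1-r}}<\lambda,
\]
a contradiction.
\end{pf}

For other networks, the freedom in choosing $\kappa$ can improve on \eqref{eq:M-inf}.

\begin{example}
The three node network in \cite[Example~2]{Gray-etal_21} has $K_j=j$, $M_j=5-j$ and
\[
W=\begin{bmatrix}1&0.5&1\\1&1&0\\0.25&1&1\end{bmatrix}.
\]
Here $m\bar{K}=9$ and $\Minf\approx77.29$. The sums $\sum_lW_{jl}K_l$ equal $5$, $3$ and $5.25$. So Theorem~\ref{th:main} applies with $\kappa=5.25$ and gives the growth constant $\bar{M}/\lambda\approx47.26$.
\end{example}

The closing remark reconciles the two descriptions of the network's generating series. It involves no estimates.

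\begin{remark} \label{re:Lie}
In \cite{Gray-Ebrahimi-Fard_21,Gray-etal_21}, node $j$ has a series valued state with $\dot{z}_j=(x_0+x_ju_j)z_j$ and $z_j(0)=\one$. Its output is $h_j^{c_j}$, where $h_j^q(z)=\sum_\eta\langle q,\eta\rangle\langle z_j,\eta\rangle$. For $q=\langle q,\emptyset\rangle\one+x_0q_0+x_jq_1$ in $\serLC{X_j}$, the Lie derivatives $L_0,\ldots,L_m$ along the network's vector fields satisfy
\[
L_0h_j^q=h_j^{q_0}+h_j^{q_1}\sum_lW_{jl}h_l^{c_l},\qquad L_jh_j^q=h_j^{q_1},
\]
and $L_ih_j^q=0$ for $i\neq0,j$. Let $\sigma(h)$ be the series whose coefficient on $x_{i_1}\cdots x_{i_k}$ is $L_{i_k}\cdots L_{i_1}h(z(0))$. The generating series used in those papers is $d_j=\sigma(h_j^{c_j})$. By the Leibniz rule and \eqref{eq:shuffle}, $\sigma$ sends products to shuffle products. Setting $w_j=\sum_lW_{jl}d_l$ and sorting words by their first letter gives
\begin{align*}
\sigma(h_j^q)={}&\langle q,\emptyset\rangle\one+x_j\sigma(h_j^{q_1})\\
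&+x_0\big(\sigma(h_j^{q_0})+w_j\shuffle\sigma(h_j^{q_1})\big).
\end{align*}
By \eqref{eq:mcomp}, $q\mcomp w$ obeys the same recursion. Induction on word length, for all $q$ simultaneously, shows that $\sigma(h_j^q)=q\mcomp w$. The choice $q=c_j$ gives \eqref{eq:network}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The convergence theorem for finite additive networks of locally convergent Chen-Fliess series was derived directly from the network equations. The least majorant of the feedback series gave a scalar differential inequality, which was truncated and integrated once. For weights in $[0,1]$, this showed that $\bar{K}$ and $\Minf$ are growth constants for every input-output map of the network. Neither constant can be reduced over this class of networks.

\end{document}
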